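# An 0.828-Approximation Algorithm for Facility Location with Gross-Substitutes Clients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the facility location problem
$$\max_{S\subseteq I}\ Z(S)=\sum_{j\in J}v_j(S)-\sum_{i\in S}c_i ,$$
where $c_i\ge 0$ and each client $j$ has a monotone valuation $v_j$ given by a value oracle. Let $Z^*$ be the optimum and $Z_R=\sum_j v_j(\emptyset)-\sum_i c_i$. Ageev and Sviridenko (1999) obtained $(Z(S)-Z_R)/(Z^*-Z_R)\ge 2(\sqrt2-1)\approx0.828$ when each client uses only its best open facility. We prove the same guarantee, in expectation, for all monotone gross-substitutes valuations, and give a deterministic algorithm with guarantee $2(\sqrt2-1)-\varepsilon$. The constant equals the integrality ratio of our linear relaxation. The extension cannot reach all monotone submodular valuations: for these, the threshold with polynomially many value queries is exactly $0.8263\ldots$.

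*Keywords:* facility location, gross substitutes, matroid, approximation algorithm, performance guarantee

## 1 Introduction

Let $I=\{1,\dots,m\}$ be a set of sites with opening costs $c_i\ge0$, and let $J$ be a finite set of clients. If the sites in $S$ are open, client $j$ yields profit $v_j(S)$. We consider the problem
$$\max_{S\subseteq I}\ Z(S)=\sum_{j\in J}v_j(S)-c(S),\tag{1}$$
where $c(S)=\sum_{i\in S}c_i$. All valuations are monotone and given by value oracles. The data are rational, and the input size includes a bound on the length of an oracle answer. Following Cornuejols, Fisher and Nemhauser [6], we measure solutions from the reference value $Z_R=\sum_jv_j(\emptyset)-c(I)$.

The uncapacitated facility location problem (UFLP) is the case $v_j(S)=\max_{i\in S}b_{ij}$, with $v_j(\emptyset)=\min_i b_{ij}$. For UFLP, Ageev and Sviridenko [2] proved the guarantee
$$\lambda=2(\sqrt2-1)=0.8284\ldots$$
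by a reduction to MAX SAT. Through the same reduction, Deng's recent MAX SAT algorithm [7] gives $5/6$. We do not improve the constant for UFLP. We extend the theorem of [2] to a much larger class of clients, for which that reduction is unavailable.

A valuation $v$ has the *gross substitutes* property (is *GS*) if, for all $X,Y\subseteq I$ and $i\in X\setminus Y$,
$$v(X)+v(Y)\le\max\Big\{v(X-i)+v(Y+i),\ \max_{k\in Y\setminus X}\big[v(X-i+k)+v(Y+i-k)\big]\Big\}.\tag{2}$$
This is equivalent to the condition of Kelso and Crawford [15]; see [13]. Besides the clients of UFLP, the class contains:

- fault-tolerant clients, who profit from their $r$ best open sites;
- clients who assign several tasks to distinct sites;
- clients who may use any independent set of a matroid, with additive profits.

Even $\min\{|S|,2\}$ on three sites is not a nonnegative combination of positive clauses, since its third difference is negative.

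**Theorem 1.** *Suppose that all $v_j$ are monotone and GS. A randomized polynomial-time algorithm finds $S$ with*
$$\mathbf E\,Z(S)-Z_R\ge\lambda\,(Z^*-Z_R).$$
*For every $\varepsilon>0$, a deterministic algorithm attains the factor $\lambda-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

GS valuations are submodular. The second theorem shows that submodularity alone does not suffice, and determines exactly what is lost. Let $T_0=1.7507\ldots$ be the positive root of $e^{t}=1+et$, and put
$$\lambda_0=1-e^{-T_0}=T_0e^{1-T_0}=0.8263\ldots$$

**Theorem 2.** *Suppose that $\sum_jv_j$ is monotone and submodular, and fix $\varepsilon>0$. A randomized polynomial-time algorithm attains the factor $\lambda_0-\varepsilon$ in expectation. Any algorithm that attains $\lambda_0+\varepsilon$ in expectation needs $e^{\Omega(m)}$ value queries, even for one client.*

The closest results for our class of valuations concern independent rounding with unchanged marginals. It retains a $1-1/e$ fraction of the relaxed value for matroid rank functions (Calinescu, Chekuri, Pál and Vondrák [5]) and for GS valuations (Shioura [17]). Refinements in terms of rank and girth appear in [14]. For (1), the algorithm of Sviridenko, Vondrák and Ward [18], compared with the solution $S=I$, gives the factor $e/(e+1)-\varepsilon\approx0.731$.

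Our randomized algorithm uses the rounding probabilities of [2]. Its analysis takes Poisson clocks from [5], and the updating of independent sets by exchange maps from work on stochastic probing [1]. We add a lower bound on a GS valuation by matroid ranks, and a potential that rewards exchanges which remove only part of an element's fractional mass.

Theorem 2 relies on known techniques: measured continuous greedy [10], a distorted objective [8], and indistinguishable instances [19]. The underlying trade-off between value and budget was studied for cardinality constraints in [9, 11].

From now on we subtract constants so that $v_j(\emptyset)=0$. The shifted objective is then
$$F(S)=Z(S)-Z_R=\sum_jv_j(S)+c(I\setminus S),$$
and $F^*$ denotes its maximum. If $S$ is required to be nonempty, one tries each site as a forced member. This preserves our assumptions and adds a nonnegative constant to the residual objective.

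## 2 A reduction from gross substitutes to matroids

For $y\in[0,1]^I$, let
$$v^+(y)=\max\Big\{\sum_X\mu_Xv(X):\ \mu\ge0,\ \sum_X\mu_X=1,\ \sum_{X\ni i}\mu_X\le y_i\ \ (i\in I)\Big\}.\tag{3}$$
We use the linear relaxation
$$F^*_{LP}=\max_{y\in[0,1]^I}\ \sum_jv_j^+(y)+\sum_ic_i(1-y_i).\tag{LP}$$
Incidence vectors show that $F^*_{LP}\ge F^*$.

For a valuation $v$ and a price vector $q$, put $u_S(q)=\max_{X\subseteq S}(v(X)-q(X))$, and let $D_S(q)$ be the family of maximizers. We need two standard facts about GS valuations [12, 16].

- The greedy algorithm finds a member of $D_I(q)$ with polynomially many value queries.
- The family $D_I(q)$ is a generalized matroid. In particular, the subsets of its members are the independent sets of a matroid, with rank function $r_q(S)=\max_{Y\in D_I(q)}|Y\cap S|$.

The first fact provides separation for the duals of (3) and (LP). The ellipsoid method therefore solves both programs in polynomial time and returns solutions of polynomial support.

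**Proposition 1.** *Let $v$ be monotone and GS with $v(\emptyset)=0$, and let $\mu$ be optimal in (3). In polynomial time one can find weights $w_l\ge0$ and oracles for at most $2m$ matroid rank functions $r_l$ such that*
$$v(S)\ge\sum_lw_lr_l(S)\qquad\text{for all }S\subseteq I,$$
*with equality whenever $\mu_S>0$.*

*Proof.* Let $p\ge0$ be optimal dual prices in (3). By complementary slackness, $\mu$ is supported on $D_I(p)$. Write $p+\tau$ for the vector obtained by raising every price by $\tau$. We use two consequences of (2).

(i) *If $Y\in D_I(q)$ and $S\subseteq I$, then some $U\in D_S(q)$ contains $Y\cap S$.*

Choose $U\in D_S(q)$ with $|U\cap Y|$ maximum. If $i\in(Y\cap S)\setminus U$, apply (2) to $Y,U,i$. The two new sets have the same total price and no smaller total value, and the set replacing $U$ lies in $S$. That set therefore belongs to $D_S(q)$. It has a larger intersection with $Y$, a contradiction.

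(ii) *If $X\in D_I(p)$ and $\tau>0$, then $X$ contains a member of $D_I(p+\tau)$.*

Choose $Y\in D_I(p+\tau)$ with $|Y\setminus X|$ minimum. If $i\in Y\setminus X$, apply (2) to $Y,X,i$. The first alternative would increase the sum of the two optimal utilities by at least $\tau$. The second gives $Y-i+k\in D_I(p+\tau)$ with $k\in X$. Both are impossible.

The function $\tau\mapsto u_S(p+\tau)$ is convex, piecewise linear, and zero for large $\tau$. Away from its breakpoints, its slope is $-|U|$ for every $U\in D_S(p+\tau)$. Thus (i) gives
$$u_S(p)\ge\int_0^\infty r_{p+\tau}(S)\,d\tau,$$
with equality for $S=I$. Also, for $Y\in D_I(p)$ and $U$ as in (i),
$$v(S)\ge v(U)=u_S(p)+p(U)\ge u_S(p)+p(Y\cap S).$$
Maximize over $Y$ and use the greedy formula for a maximum-weight independent set. With $I_\tau=\{i:p_i>\tau\}$, we obtain
$$v(S)\ge\int_0^\infty r_{p+\tau}(S)\,d\tau+\int_0^\infty r_p(S\cap I_\tau)\,d\tau.\tag{4}$$

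If $S\in D_I(p)$, the first integral equals $u_I(p)$ by (ii), and the second equals $p(S)$. So (4) is then an equality.

The family $D_I(p+\tau)$ is constant between consecutive breakpoints of $u_I(p+\tau)$, and its members have different sizes on different intervals. Hence each integral in (4) is a combination of at most $m$ nonzero rank functions. The breakpoints are found by parametric search with the greedy algorithm. To evaluate $r_q(S)$, run that algorithm after slightly lowering the prices on $S$. □

## 3 A $2(\sqrt2-1)$-approximation algorithm

The algorithm finds an optimal solution $y$ of (LP) and then independently leaves each site $i$ closed with probability $\lambda(1-y_i)$. Its analysis rests on the following inequality.

**Proposition 2.** *Let $M$ be a matroid on $I$ with rank function $r$. Let $(\mu_s)$ be a probability distribution on independent sets $B_s$, and let $y\in[0,1]^I$ satisfy $\sum_{s:\,i\in B_s}\mu_s\le y_i$ for all $i$. If $S$ omits each $i$ independently with probability $\lambda(1-y_i)$, then*
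$$\mathbf E\,r(S)\ge\lambda\sum_s\mu_s|B_s|.$$

Sites with $y_i=0$ play no role in the proof, and we ignore them.

### 3.1 Two numerical lemmas

Put
$$T=-\ln(1-\lambda)=1.762747\ldots,\qquad \gamma=2-T,\qquad R(y)=-\ln\big(\lambda(1-y)\big).$$
Since $\lambda^2/4=1-\lambda$, we have $R(1/2)=T/2$.

A site can be opened by a Poisson clock of total intensity $R(y_i)$. The argument of [5] would prove Proposition 2 if $R(y)\ge Ty$ held for all $y$. This fails on an interval just below $1/2$, and we must recover the deficit.

Set $\eta=0.359$ and define
$$g(y)=\begin{cases}\min\{1/2,\ (\eta-y)/(5y)\},&0<y\le\eta,\\ \min\{0,\ R(y)/y-T\},&\eta<y<1/2,\\ \gamma\,(1-1/(2y)),&1/2\le y\le1.\end{cases}$$
Let $\varphi(z)=\min\{2\gamma z,\ 0.02\}$ for $z\ge0$. This function is nondecreasing and subadditive.

**Lemma 1.** *For $0<y\le1$ we have $(T+g(y))y\le R(y)$ and $-0.019\le g(y)\le1/2$. If $g(y)<0$, then*
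$$\frac{|g(y)|}{1-|g(y)|}\le\varphi(1/2-y).\tag{5}$$

*Proof.* The function $R(y)-Ty$ is convex. At $\eta$ its value is $0.00012\ldots>0$ and its derivative is less than $-1/5$. At $1/2$ its value is $0$ and its derivative is $\gamma$. The tangents at these two points give the first inequality.

The inequality $e^{-z}\ge1-z$, applied with $z=1.744y-0.744$, gives
$$e^{-1.744y}\ge1.744\,e^{-0.744}(1-y)\ge\lambda(1-y).$$
Thus $g(y)\ge1.744-T>-0.019$. It follows that the left side of (5) is below $0.02$. The bound $g\le1/2$ is immediate.

Finally, suppose that $g(y)<0$ and write $y=1/2-z$. Then
$$y|g(y)|=\ln(1+2z)-Tz\le\gamma z-z^2.$$
Consequently,
$$\frac{|g(y)|}{1-|g(y)|}\le\frac{(\gamma-z)z}{1/2-(1+\gamma)z}\le2\gamma z,$$
where the last step uses $2\gamma(1+\gamma)<1$. □

Let $K=0.54$ and $g^+=\max\{g,0\}$. For $0\le d\le y$ with $d<1$, define
$$P(d,y)=Kd\Big(1-\frac dy\Big)+g^+(y)\frac d{1-d}.$$
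This will be the credit for removing mass $d$ from an element of size $y$. The first term rewards partial removal, and the second draws on spare intensity.

**Lemma 2.** *Suppose that $d_0\ge0$, that $0\le d_i\le y_i$ for $i\in I$, and that $d_0+\sum_id_i=1$. If $\eta<y_k<1/2$ and $d_k>0$, then*
$$Kd_0+\sum_iP(d_i,y_i)\ge\frac{d_k}{y_k}\,\varphi(1/2-y_k).$$

*Proof.* We first establish three bounds:

- (a) $P(d,y)\ge\varphi(d)$ for $d\le0.28$;
- (b) $P(d,y)\ge(\eta-d)/3.6$ for $d\ge0.28$;
- (c) $P(d,y)\ge\varphi(d-1/2)$ for $d\ge1/2$.

Fix $d\le\eta$. If $y\ge\eta$, then $P\ge Kd(1-d/\eta)$. If $y\le2\eta/7$, then $g(y)=1/2$ and $P\ge d/2$. On the remaining interval $[\max\{d,2\eta/7\},\eta]$, the function $P$ is affine in $1/y$, so its minimum is at an endpoint. Therefore
$$P(d,y)\ge\min\Big\{\frac d2,\ Kd\Big(1-\frac d\eta\Big),\ \frac{\eta-d}{5(1-d)}\Big\}.\tag{6}$$

The first term of (6) is at least $2\gamma d$. The second is at least $2\gamma d$ on $[0,0.043]$. It is concave and exceeds $0.02$ at both $0.043$ and $0.28$. The third is decreasing and exceeds $0.02$ at $0.28$. This proves (a).

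For $0.28\le d\le\eta$, each term of (6) is at least $(\eta-d)/3.6$. For $d>\eta$, bound (b) is trivial. For $y\ge d\ge1/2$ we have $g(y)\ge g(d)$, so $P\ge\gamma(d-1/2)/(1-d)$. This proves (c).

Now put $z=1/2-y_k<0.141$ and $u=y_k-d_k$. Since $P(d_k,y_k)=(d_k/y_k)Ku$ and $d_k\le y_k$, it suffices to show that the nonnegative quantity
$$W=Kd_0+\sum_{i\ne k}P(d_i,y_i)$$
is at least $\varphi(z)-Ku$. The masses occurring in $W$ sum to $1/2+z+u$.

If two of the $d_i$ with $i\in I\setminus\{k\}$ exceed $0.28$, then (b) gives
$$W\ge\frac{2\eta-1/2-z-u}{3.6}\ge\frac{0.077-u}{3.6}\ge0.02-Ku.$$
Otherwise at most one of them exceeds $0.28$. Apply (c) to it if it exceeds $1/2$, and discard it if not. Apply (a) to the others, and note that $Kd_0\ge\varphi(d_0)$. The resulting arguments of $\varphi$ sum to at least $z+u$, so $W\ge\varphi(z)$. □

### 3.2 Proof of Proposition 2

**The clocks.** Let $\kappa=4.2$ and
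$$N=1-\frac{1-e^{-\kappa}}\kappa=0.7654\ldots,\qquad h(t)=\frac{1-e^{-\kappa(1-t)}}N\quad(0\le t\le1).$$
Then
$$\int_0^1h(t)\,dt=1,\qquad 0\le h<1.3,\qquad h'=\kappa h-\kappa/N.$$
Write $g_i=g(y_i)$. Give site $i$ an independent Poisson clock with rate $(T+h(t)g_i)y_i$ on $[0,1]$. By Lemma 1, it stays silent with probability at least $\lambda(1-y_i)$. Since $r$ is monotone, it suffices to prove the proposition with $S$ equal to the set of sites whose clocks ring.

**The process.** We maintain an independent set $A$ of accepted sites, initially empty. We also shrink the sets $B_s$ so that they stay independent in the contraction $M/A$. Their weights $\mu_s$ do not change. For the current sets, put
$$x_i=\sum_{s:\,i\in B_s}\mu_s,\qquad \sigma_i=x_i\Big(1-\frac{x_i}{y_i}\Big).$$
Then $0\le\sigma_i\le\min\{x_i,\ y_i-x_i\}$.

For each ordered pair $s,s'$ there is a map $\pi_{ss'}:B_s\to B_{s'}\cup\{0\}$ with three properties:

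- it fixes every element of $B_s\cap B_{s'}$;
- every element of $B_{s'}$ has at most one preimage;
- $B_{s'}-\pi_{ss'}(k)+k$ is independent in $M/A$ for every $k\in B_s$.

Here removing $0$ means removing nothing. To obtain the map, extend both sets to bases, take Brualdi's exchange bijection [4], and replace images outside $B_{s'}$ by $0$. The maps are recomputed whenever $A$ changes.

We accept rings of site $k$ at random, so that its acceptance rate is
$$\rho_k=(T+hg_k)x_k+1.73\,\sigma_k.$$
This does not exceed its clock rate, because $T+hg_k\ge1.73$. Moreover $\rho_k\le\kappa x_k$.

When $k$ is accepted, choose $s$ with $k\in B_s$ with probability $\mu_s/x_k$. Add $k$ to $A$, and remove $\pi_{ss'}(k)$ from every $B_{s'}$. The third property of the maps preserves the invariants. This event has rate $\rho_k\mu_s/x_k\le\kappa\mu_s$.

If $g_k<0$, we split the event into a *marked* event of rate $(T+hg_k)\mu_s\le T\mu_s$ and an unmarked remainder. All other events are unmarked.

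For an event, let $\omega$ be its rate, let $d_i$ be the resulting decrease of $x_i$, and put $d_0=1-\sum_id_i\ge0$. Note that $d_k=x_k$. For fixed $s,s'$ and $i\in B_{s'}$, at most one $k\in B_s$ is mapped to $i$. Hence
$$\sum_{\text{all}}\omega d_i\le\kappa x_i,\qquad \sum_{\text{marked}}\omega d_i\le Tx_i.\tag{7}$$

If $g_i>0$, a marked event has $k\ne i$, so it can remove $i$ only when $i\notin B_s$. The second bound in (7) then improves to $Tx_i(1-x_i)$. In a marked event $d_i\le x_i$ and $d_i<1$, so for every $i$
$$\sum_{\text{marked}}\omega\,g_i^+\frac{d_i}{1-d_i}\le Tg_i^+x_i.\tag{8}$$

**The potential.** Define
$$\alpha(t)=1-e^{-T(1-t)},\qquad \beta(t)=\frac KT\,h(t)(1-\alpha(t)),$$
$$\Psi=|A|+\alpha\sum_ix_i+\beta\sum_i\sigma_i.$$
We have $\alpha'=-T(1-\alpha)$. Since $K\kappa/(TN)<1.69$,
$$\beta'-(\kappa+T)\beta=-\frac{K\kappa}{TN}(1-\alpha)\ge-1.69(1-\alpha).\tag{9}$$
Also $h(t)\le\kappa(1-t)/N$, which gives
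$$\beta\le T(1-t)e^{-T(1-t)}\le\alpha.$$

An event changes $\Psi$ by
$$(1-\alpha)+\alpha d_0+\beta\sum_i\Delta\sigma_i.$$
For $x_i>0$, direct expansion gives two expressions for the change of $\sigma_i$:
$$\Delta\sigma_i=\frac{d_i(x_i-d_i)}{y_i}-\frac{d_i}{x_i}\sigma_i
=d_i\Big(1-\frac{d_i}{y_i}\Big)-2\frac{d_i}{x_i}\sigma_i.\tag{10}$$

Let $\mathcal L\Psi=\partial_t\Psi+\sum\omega\,\Delta\Psi$ be the drift. For unmarked events, use the first expression in (10), dropping its first term and the term $\alpha d_0$. For marked events, use the second expression and $\alpha\ge\beta$. The total event rate is $\sum_i\rho_i$, so (7) and (9) yield
$$\mathcal L\Psi\ge(1-\alpha)\sum_i\big(hg_ix_i+0.04\,\sigma_i\big)
+\beta\sum_{\text{marked}}\omega\Big[d_0+\sum_id_i\Big(1-\frac{d_i}{y_i}\Big)\Big].\tag{11}$$

Suppose that $g_k<0$. Since $x_k=x_k^2/y_k+\sigma_k$ and $h|g_k|<0.04$,
$$hg_kx_k+0.04\,\sigma_k\ge-h|g_k|\,x_k^2/y_k.$$
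Distribute this loss over the marked events that accept $k$, whose total rate is $(T+hg_k)x_k$. For sites with $g_i\ge0$, use (8). Then (11) becomes
$$\mathcal L\Psi\ge\frac{(1-\alpha)h}T\sum_{\text{marked}}\omega\Big[Kd_0+\sum_iP(d_i,y_i)-\frac{d_k}{y_k}\cdot\frac{T|g_k|}{T-h|g_k|}\Big].$$
As $h<T$, inequality (5) bounds the last fraction by $\varphi(1/2-y_k)$. Every bracket is therefore nonnegative by Lemma 2.

The process has finitely many states and bounded rates, so $\mathbf E\,\Psi$ is nondecreasing in time. Since $\alpha(0)=\lambda$ and $\alpha(1)=\beta(1)=0$, we conclude that
$$\mathbf E\,r(S)\ge\mathbf E|A|=\mathbf E\,\Psi(1)\ge\Psi(0)\ge\lambda\sum_s\mu_s|B_s|,$$
where the last sum refers to the initial sets. □

### 3.3 Proof of Theorem 1

Fix a client $j$ and an optimal distribution $\mu$ in (3), and apply Proposition 1. For each matroid $l$ and each $X$ in the support of $\mu$, choose a maximum independent subset of $X$. Proposition 2, applied to these subsets, gives
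$$\mathbf E\,v_j(S)\ge\sum_lw_l\,\mathbf E\,r_l(S)\ge\lambda\sum_X\mu_X\sum_lw_lr_l(X)=\lambda v_j^+(y).$$
Also $\mathbf E\,c(I\setminus S)=\lambda\sum_ic_i(1-y_i)$. Hence $\mathbf E\,F(S)\ge\lambda F^*_{LP}\ge\lambda F^*$.

When the expectations of the $v_j$ under product distributions can be computed, as for UFLP, the method of conditional expectations gives the factor $\lambda$ deterministically. In general we use the potential instead.

Run the processes of Section 3.2 for all matroids of all clients, with common clocks. Let $S$ be the set of sites that have rung so far, and put
$$\Theta=\sum_lw_l\Psi_l+\sum_{i\notin S}c_i\exp\Big(-\int_t^1(T+h(\tau)g_i)y_i\,d\tau\Big).$$
The second sum has drift zero, so $\Theta$ has nonnegative drift in every state. Initially $\Theta\ge\lambda F^*_{LP}$, and at time $1$ we have $\Theta\le F(S)$.

A *move* adds a site to $S$, if it is not already there, and specifies for each matroid whether to accept it and through which $B_s$. The best move for a given site is found by optimizing separately for each matroid.

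Visit the times $0,\delta,2\delta,\dots,1$, where $1/\delta$ is an integer. At each time, make moves as long as some move increases $\Theta$. Every such move enlarges $S$ or one of the accepted sets, so there are polynomially many moves in total.

When no improving move remains, the jumps contribute at most zero to the drift. Thus $\partial_t\Theta\ge0$ at that time. In any fixed state,
$$|\partial_t^2\Theta|=O\Big(\sum_jv_j(I)+c(I)\Big)=O(F^*).$$
Each time step therefore loses $O(\delta^2F^*)$, and the total loss is $O(\delta F^*)$. Take $\delta$ to be a small multiple of $\varepsilon$, and evaluate $\Theta$ to polynomially many bits. This gives the factor $\lambda-\varepsilon$. □

## 4 Submodular valuations and hardness of approximation

We now prove Theorem 2. Write $f=\sum_jv_j$.

**The algorithm.** For $a\in\mathbb R_{\ge0}^I$, let $S(a)$ contain each $i$ independently with probability $1-e^{-a_i}$, and put $G(a)=\mathbf E f(S(a))$. Then
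$$\partial_iG=\mathbf E\big[f(S(a)+i)-f(S(a))\big],$$
and all second derivatives of $G$ have absolute value at most $f(I)\le F^*$. For an optimal set $S^*$, monotonicity and submodularity give
$$G+\sum_{i\in S^*}\partial_iG\ge f(S^*).\tag{12}$$

Start with $a=0$ and divide $[0,T_0]$ into steps of length $\delta$. At time $t$, estimate each $\partial_iG$ by sampling, to within $\delta f(I)$. Increase $a_i$ by $\delta$ whenever the estimate is at least $e^{1-t}c_i$. At the end, output $S(a)$.

Polynomially many samples make all estimates accurate with probability at least $1-\delta$. Assume that they are. Compare the chosen coordinates with $S^*$ and use (12). This shows that in one step the quantity
$$e^{t-T_0}G(a)-e^{1-T_0}\sum_ic_ia_i$$
increases by at least
$$\delta\big[e^{t-T_0}f(S^*)-e^{1-T_0}c(S^*)\big]-O(m^2\delta^2F^*).$$
Summing over the steps, we obtain
$$G(a)-e^{1-T_0}\sum_ic_ia_i\ge\lambda_0\big(f(S^*)-c(S^*)\big)-O(m^2\delta F^*).$$
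By convexity, $e^{-a_i}\ge e^{1-T_0}(T_0-a_i)=\lambda_0-e^{1-T_0}a_i$. Hence
$$\mathbf E\,F(S(a))\ge\big(\lambda_0-O(m^2\delta)\big)F^*.$$
It remains to take $\delta$ to be a small multiple of $\varepsilon/m^2$.

**The query bound.** Let $y\in(0,1/2)$ and $C>0$ be rational, put $k=1/y$, and fix a small $\delta>0$. Every site costs $C/m$, where $ym$ is an integer. Choose a uniformly random set $U$ of $ym$ sites. For $S\subseteq I$, write
$$x=\frac{|S\cap U|}{ym},\qquad z=\frac{|S\setminus U|}{(1-y)m},\qquad q=1-\frac{|S|}m=1-yx-(1-y)z.$$
Define
$$f_U(S)=\begin{cases}1-q^k,&x-z\le\delta,\\ 1-\big(1-x+(1-y)\delta\big)(1-z-y\delta)^{k-1},&x-z\ge\delta.\end{cases}$$

On the line $x-z=\delta$, both brackets in the second formula equal $q$. So the two formulas agree there, and both have gradient $q^{k-1}(1,k-1)$. Since $k>2$, in each region both partial derivatives are nonnegative and nonincreasing in each variable. Therefore $f_U$ is monotone and submodular, and $f_U(\emptyset)=0$. The set $U$ has shifted value at least $1-\delta+C(1-y)$.

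For each fixed $S$, Hoeffding's inequality for sampling without replacement gives $\Pr[x-z>\delta]\le e^{-\Omega(m)}$. Fix the random choices of an algorithm and run it on the function $1-q^k$. If it makes fewer than $e^{bm}$ queries, for a small enough constant $b>0$, then with probability $1-o(1)$ all its queries and its output satisfy $x-z\le\delta$. In that case it behaves identically on $f_U$. Its guarantee is thus at most
$$\frac{\max_{0\le q\le1}(1-q^k+Cq)}{1-\delta+C(1-y)}+o(1).\tag{13}$$

Consider $y=1-1/T_0=0.4288\ldots$ and $C=k/e$. The concave numerator is maximized at $q=e^{1-T_0}=\lambda_0(1-y)$, where $1-q^k=\lambda_0$. Its maximum is therefore $\lambda_0(1+C(1-y))$. For nearby rational $y,C$, small $\delta$ and large $m$, the ratio (13) is less than $\lambda_0+\varepsilon$.

To make the oracle answers rational, add a small fixed multiple of $1-q^2$ to both functions. Monotonicity and submodularity then hold with slack $\Omega(m^{-2})$, so the values can be rounded to $O(\log m)$ bits. □

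## 5 An extreme example

The constant in Proposition 2 cannot be increased. For two parallel elements with $y=(1/2,1/2)$, the expected rank is $1-\lambda^2/4=\lambda$.

No other rounding of (LP) can do better, as the example of [2, Section 5] shows. In our notation it has $m$ sites of cost $1/m$ and one client for each pair of sites. A client pays $b/\binom m2$ if at least one of its two sites is open.

The point $y=(1/2,\dots,1/2)$ gives $F^*_{LP}\ge b+1/2$. Closing a fraction $q$ of the sites gives the value
$$b(1-q^2)+q+O(1/m)\le b+\frac1{4b}+O(1/m).$$
As $m\to\infty$ and $b\to1/\lambda$, the resulting upper bound on $F^*/F^*_{LP}$ tends to
$$\frac{1+\lambda^2/4}{1+\lambda/2}=\lambda.$$
Together with Section 3, this shows that the integrality ratio of (LP) over all instances with monotone GS clients is exactly $2(\sqrt2-1)$.
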